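# A Short Proof of the Posterior-to-Prior Ratio Bounds for Inclusion Belief under Bounded Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract***

*Posterior-to-prior ratios express a privacy guarantee as a limit on what an adversary can learn. Sørensen et al. (2026) bound this ratio for the inclusion of an individual under bounded probabilistic and approximate differential privacy, by way of five intermediate results. We prove both bounds, with the same hypotheses and constants, without intermediate results. The proof averages the privacy inequality over the prior and evaluates it on the set where a bound fails. Under approximate differential privacy, it also lowers the general limit on the failure probability from $(n-m)\delta$ to $\delta$, where $n$ and $m$ are the population and sample sizes. We show that this limit is sharp and that it remains valid for infinite populations.*

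## 1 Introduction

Differential privacy (Dwork et al., 2006b) restricts how strongly the distribution of a release may depend on one individual. A data holder is often more interested in how far the release can move an adversary's belief that this individual took part. The posterior-to-prior ratio measures that movement. Kazan and Reiter (2024) and Bailie and Gong (2024) bound it under pure differential privacy. Kazan et al. (2025) treat probabilistic and approximate differential privacy in the unbounded setting, where the adversary has only two datasets to choose between.

In the bounded setting, an adversary who knows all but one participant must weigh many datasets, one for each person who could fill the remaining place. Sørensen et al. (2026) establish the ratio bounds in this setting. Their main result is Theorem 4, for probabilistic differential privacy, and their Corollary 2 transfers it to approximate differential privacy. Their proof, the only one we know of, first turns the privacy condition into a pointwise comparison for each pair of datasets and then combines the comparisons.

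In this paper, we take the two steps in the opposite order. Privacy inequalities for events are linear in the output distributions, so they can be averaged over the prior as they stand. It then remains to evaluate the averaged inequalities on two events. This gives a proof of a few lines for each notion of privacy, and a stronger conclusion for approximate differential privacy.

The ingredients are standard, and our contribution lies in their arrangement. Under pure differential privacy, Li et al. (2013) and Tramèr et al. (2015) bound membership posteriors given an output event, and Bailie and Gong (2024) reason with inequalities between measures. Reading the ratio as a density with respect to the predictive distribution is customary in information-theoretic privacy (e.g. Saeidian et al., 2026), and Lampert et al. (2026) combine this reading with averaging to bound max-information. Kasiviswanathan and Smith (2014, Lemma 3.3) show that approximate indistinguishability survives averaging and implies a pointwise guarantee. For a single pair of datasets, our calculation in Theorem 2 is the known conversion from approximate to probabilistic differential privacy (Zhao et al., 2019; Kazan et al., 2025, Theorem 3.9; Sørensen et al., 2026, Theorem 2). None of these results is assumed below.

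Section 2 fixes the notation. Section 3 contains the complete proofs of the ratio bounds and compares them with the earlier argument. Section 4, on which those proofs do not depend, examines the failure probability. Section 5 concludes.

## 2 Notation and Preliminaries

We use the setting of Sørensen et al. (2026). Let $\mathcal X$ consist of the subsets of size $m$ of a population $\{1,\dots,n\}$. Two datasets are *neighbours* if one arises from the other by replacing one individual. A data-release mechanism $M$ assigns to each $x\in\mathcal X$ an output distribution $P_x$ on a measurable space $(\mathcal T,\mathscr F)$. Each $P_x$ has a density $p_x:\mathcal T\to[0,\infty)$ with respect to a common $\sigma$-finite measure $\nu$.

The first notion of privacy is due to Dwork et al. (2006a).

**Definition 1 (Approximate differential privacy).** For $\varepsilon',\delta'\ge0$, the mechanism satisfies $(\varepsilon',\delta')$-approximate differential privacy if

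$$P_x(S)\le e^{\varepsilon'}P_y(S)+\delta' \tag{1}$$

for all neighbours $x,y$ and all $S\in\mathscr F$.

The second goes back to Machanavajjhala et al. (2008); see also Meiser (2018).

**Definition 2 (Probabilistic differential privacy).** For $\varepsilon,\delta\ge0$, the mechanism satisfies $(\varepsilon,\delta)$-probabilistic differential privacy if every ordered pair of neighbours $x,y$ has a *bad region*. This is a set $S^\delta_{x,y}\in\mathscr F$ with $P_x(S^\delta_{x,y})\le\delta$ such that

$$e^{-\varepsilon}P_x(S)\le P_y(S)\le e^{\varepsilon}P_x(S) \tag{2}$$

for every $S\in\mathscr F$ disjoint from $S^\delta_{x,y}$.

## 3 Posterior-to-Prior Ratio of Inclusion Belief

### The ratio and its failure regions

The adversary regards the dataset as a random variable $X$ with prior $\mathbb P$. Fix a target $i$ and a set $x^-$ of $m-1$ other individuals. Let $I_i=\{i\in X\}$ be the inclusion event and $\mathcal A=\{x^-\subset X\}$ the auxiliary information. Throughout, $I_i\cap\mathcal A$ and $I_i^c\cap\mathcal A$ have positive probability.

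On $I_i\cap\mathcal A$ the dataset is $x:=x^-\cup\{i\}$. On $I_i^c\cap\mathcal A$ it lies in $\mathcal N:=X(I_i^c\cap\mathcal A)$, which consists of at most $n-m$ neighbours of $x$. Put $\pi:=\mathbb P(I_i\mid\mathcal A)$ and $w_y:=\mathbb P(X=y\mid\mathcal A)$, so that $\sum_{y\in\mathcal N}w_y=1-\pi$. Given $\mathcal A$, the output has the predictive distribution and density

$$Q:=\pi P_x+\sum_{y\in\mathcal N}w_yP_y,\qquad q:=\pi p_x+\sum_{y\in\mathcal N}w_yp_y .$$

The posterior inclusion probability at an output $t$ is, by definition, $\pi p_x(t)/q(t)$. The posterior-to-prior ratio is therefore

$$\mathscr R(t)=\frac{p_x(t)}{q(t)}.$$

Where $q(t)=0$, we also have $p_x(t)=0$ and the posterior is undefined. There we set $\mathscr R(t):=1$.

The bounds to be proved are

$$\frac1b\le\mathscr R(t)\le\frac1a,\qquad\text{where}\quad a:=\pi+(1-\pi)e^{-\varepsilon},\quad b:=\pi+(1-\pi)e^{\varepsilon}. \tag{3}$$

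The upper and lower bounds fail exactly on the respective sets

$$U:=\{q<a\,p_x\}\qquad\text{and}\qquad L:=\{q>b\,p_x\}.$$

### Ratio bounds under probabilistic differential privacy

The following is Theorem 4 of Sørensen et al. (2026).

**Theorem 1.** *Let $M$ satisfy $(\varepsilon,\delta)$-probabilistic differential privacy. For any choice of bad regions, (3) holds for $\nu$-almost every $t$ outside*

$$S^\delta_x:=\bigcup_{y\in\mathcal N}S^\delta_{x,y}.$$

*Proof.* Let $S\in\mathscr F$ be disjoint from $S_x^\delta$. Multiply (2) by $w_y$, sum over $y\in\mathcal N$, and add $\pi P_x(S)$ to obtain

$$aP_x(S)\le Q(S)\le bP_x(S).$$

For $S=U\setminus S_x^\delta$, the left inequality says that $\int_S(ap_x-q)\,d\nu\le0$. For $S=L\setminus S_x^\delta$, the right inequality says that $\int_S(q-bp_x)\,d\nu\le0$. In each case the integrand is strictly positive on $S$, so $\nu(S)=0$. ∎

### Ratio bounds under approximate differential privacy

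The same two events settle the approximate case, and no bad regions are needed to state the result.

**Theorem 2.** *Let $M$ satisfy $(\varepsilon',\delta')$-approximate differential privacy, let $\delta\in(\delta',1]$, and put*

$$\varepsilon:=\log\frac{\delta e^{\varepsilon'}+\delta'}{\delta-\delta'},\qquad\text{that is,}\qquad (e^\varepsilon-e^{\varepsilon'})\,\delta=(e^\varepsilon+1)\,\delta'. \tag{4}$$

*Then (3) fails with $P_x$-probability at most $\delta$.*

*Proof.* If $\delta'=0$, then $\varepsilon=\varepsilon'$ and Theorem 1 applies with empty bad regions. Suppose $\delta'>0$, so that $\varepsilon>\varepsilon'$.

Write $Q=\pi P_x+(1-\pi)\bar P$, where $\bar P:=\sum_{y\in\mathcal N}w_yP_y/(1-\pi)$. Integrating the inequalities that define $U$ and $L$ gives $\bar P(U)\le e^{-\varepsilon}P_x(U)$ and $\bar P(L)\ge e^{\varepsilon}P_x(L)$. Averaging (1) over $y\in\mathcal N$, once in each direction, now yields

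$$
\begin{aligned}
P_x(U)&\le e^{\varepsilon'}\bar P(U)+\delta'\le e^{\varepsilon'-\varepsilon}P_x(U)+\delta',\\
e^{\varepsilon}P_x(L)&\le\bar P(L)\le e^{\varepsilon'}P_x(L)+\delta'.
\end{aligned}
$$

Adding $e^\varepsilon$ times the first line to the second gives

$$(e^\varepsilon-e^{\varepsilon'})\big(P_x(U)+P_x(L)\big)\le(e^\varepsilon+1)\,\delta'.$$

By (4), this says that $P_x(U)+P_x(L)\le\delta$. ∎

Corollary 2 of Sørensen et al. (2026) is phrased in terms of bad regions. We recover that formulation, including the existence of the regions.

**Corollary 1.** *Under the assumptions of Theorem 2, every ordered pair of neighbours has a bad region with parameters $(\varepsilon,\delta)$. For any choice of these regions, (3) holds for $\nu$-almost every $t\notin S_x^\delta$.*

*Proof.* Given neighbours $x,y$, apply Theorem 2 with $x^-=x\cap y$ and prior mass $1/2$ on each of $x$ and $y$. The complement of $U\cup L$ is then $\{e^{-\varepsilon}p_x\le p_y\le e^\varepsilon p_x\}$. Integration gives (2) on its measurable subsets, and $P_x(U\cup L)\le\delta$, so $U\cup L$ is a bad region. Theorem 1 now applies to any prior. ∎

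The original statement also lists the endpoint $\delta=\delta'$, where the formula for $\varepsilon$ divides by zero. For $\delta'>0$ its limiting value is $\varepsilon=\infty$, and (3) becomes the trivial $0\le\mathscr R\le1/\pi$. For $\delta'=0$ its limiting value is $\varepsilon=\varepsilon'$, and Theorem 1 applies with empty bad regions.

### Comparison with the earlier proof

The table lists the steps of each argument. Numbers in the middle column refer to Sørensen et al. (2026).

| Result | Earlier proof | Present proof |
|---|---|---|
| Probabilistic case | Pointwise characterisation of privacy (Theorem 3); bound on the likelihood ratio of exclusion to inclusion (Lemma 2); rewriting of the posterior in terms of that ratio | Average (2) and evaluate on $U$ and $L$ outside $S_x^\delta$ |
| Approximate case | All of the above; construction of minimal bad regions (Lemma 1); conversion between the privacy notions (Theorem 2); inversion of its parameters (Corollary 1) | Average (1) and evaluate on $U$ and $L$; a two-point prior supplies the bad regions |

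In the probabilistic case the earlier proof is already elementary, and the saving consists of the intermediate statements. The constants $a$ and $b$ come directly out of the averaging, and the densities of the individual neighbours are never compared.

In the approximate case the order of the steps also affects the conclusion. Passing to points first creates one exceptional set for each neighbour, and the union bound then limits the failure probability by $(n-m)\delta$. Averaging first leaves the additive term $\delta'$ unchanged, so the factor $n-m$ never appears.

## 4 The Risk of Failing the Ratio Bounds

### Sharpness of the upper limits

Put $k:=|\mathcal N|$. Theorem 1 limits the failure probability by $k\delta$, and Theorem 2 limits it by $\delta$. Neither limit can be lowered in general.

**Theorem 3.**

*(i) In Theorem 2, let $\delta'>0$ and fix any prior. The supremum of $P_x(U\cup L)$ over all $(\varepsilon',\delta')$-approximately differentially private mechanisms is $\delta$.*

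*(ii) Let $0<k\delta\le1-e^{-\varepsilon}$, and let $w_y>0$ for all $y\in\mathcal N$. Some $(\varepsilon,\delta)$-probabilistically differentially private mechanism has $P_x(U\cup L)=k\delta$.*

*Proof.* (i) Take $c>e^\varepsilon$ and $\beta:=\delta'/(c-e^{\varepsilon'})$. By (4), $(c+1)\beta$ increases to $\delta$ as $c\downarrow e^\varepsilon$. Hence

$$P_x:=\big(c\beta,\ \beta,\ 1-(c+1)\beta\big),\qquad P_y:=\big(\beta,\ c\beta,\ 1-(c+1)\beta\big)\quad(y\ne x)$$

are distributions on three outputs. The largest value of $P_x(S)-e^{\varepsilon'}P_y(S)$ is $(c-e^{\varepsilon'})\beta=\delta'$, and the same holds with $x$ and $y$ exchanged. Thus (1) is satisfied. The first output lies in $U$ and the second in $L$, so the failure probability is $(c+1)\beta$. Let $c\downarrow e^\varepsilon$.

(ii) Take $\mathcal T=\mathcal N\cup\{*\}$ with counting measure. For $y,z\in\mathcal N$, set

$$p_x(z):=\delta,\qquad p_y(z):=\begin{cases}e^{-\varepsilon}\delta,&z\neq y,\\0,&z=y,\end{cases}$$

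and place the remaining mass at $*$. Assign $P_x$ to all other datasets.

Every mass at $*$ lies in $[e^{-\varepsilon},1]$. Thus any two non-zero masses at the same output differ by a factor of at most $e^\varepsilon$. For a pair of datasets, the outputs at which either distribution vanishes have probability at most $\delta$ under each, so they form a bad region.

For $z\in\mathcal N$ we have

$$q(z)=\big(\pi+(1-\pi-w_z)e^{-\varepsilon}\big)\delta<a\,p_x(z).$$

Hence $\mathcal N\subset U$, and the failure probability is at least $k\delta$. Theorem 1 gives the reverse inequality. ∎

### Example: The Gaussian mechanism

Let the output on a dataset $y$ be $f(y)+\sigma Z$, where $Z$ is a standard normal vector, and put $h_y:=(f(x)-f(y))/\sigma$. At the output $f(x)+\sigma Z$,

$$\log\frac{p_x}{p_y}=\langle Z,h_y\rangle+\tfrac12\|h_y\|^2 .$$

For the bad regions $\{|\log(p_x/p_y)|>\varepsilon\}$ found in the proof of Corollary 1, taking complements gives

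$$P_x(S_x^\delta)=1-\Pr\Big(\big|\langle Z,h_y\rangle+\tfrac12\|h_y\|^2\big|\le\varepsilon\ \text{ for all }y\in\mathcal N\Big). \tag{5}$$

Sørensen et al. (2026) express this upper limit on the failure probability as a sum with two multivariate normal probabilities for each neighbour. Formula (5) needs one in total.

Their simulations suggest that this limit is conservative, and Theorem 2 shows that it can be almost vacuous. Let $f$ map the members of $\mathcal N$ to orthonormal vectors in $\mathbb R^k$ and all other datasets to $0$, so that its $\ell_2$-sensitivity satisfies $\Delta_2f\le\sqrt2$. For $\varepsilon',\delta'\in(0,1)$, the Gaussian mechanism satisfies (1) whenever $\sigma>\Delta_2f\sqrt{2\log(1.25/\delta')}/\varepsilon'$ (Dwork and Roth, 2014, Theorem A.1). One value of $\sigma$ therefore serves for every $k$.

Fix this $\sigma$, and fix $\delta$ and $\varepsilon$ as in Theorem 2. The $k$ conditions in (5) are independent, and each fails with the same probability $\eta>0$, which does not depend on $k$. Hence $P_x(S_x^\delta)=1-(1-\eta)^k$ tends to $1$ as $k\to\infty$, while the failure probability stays at most $\delta$.

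### General populations and inferences

Sørensen et al. (2026) ask for extensions to infinite populations and to inferences other than inclusion. For events concerning the missing record, one further averaging provides both.

**Corollary 2.** *Let the missing record $y$ range over an arbitrary measurable space with prior $w$. Let the output distributions $P_y$ form a Markov kernel satisfying (1) for every pair of records. Let $E$ be a measurable set of records with $\pi:=w(E)\in(0,1)$, and take $\delta$ and $\varepsilon$ as in Theorem 2. Then the posterior-to-prior ratio of $E$ satisfies (3) with probability at least $1-\delta$, both conditionally on $E$ and conditionally on $E^c$.*

*Proof.* Put $\bar P_1:=\pi^{-1}\int_EP_y\,dw(y)$ and $\bar P_2:=(1-\pi)^{-1}\int_{E^c}P_y\,dw(y)$, with densities $\bar p_1,\bar p_2$ relative to $\bar P_1+\bar P_2$. Averaging (1) in both arguments shows that these two distributions form an $(\varepsilon',\delta')$-approximately differentially private mechanism with $n=2$ and $m=1$. Under the prior $(\pi,1-\pi)$, the posterior inclusion probability of individual 1 is the posterior probability of $E$. Theorem 2 gives $\bar P_1(U\cup L)\le\delta$.

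The set $U\cup L=\{\bar p_1>e^\varepsilon\bar p_2\}\cup\{\bar p_2>e^\varepsilon\bar p_1\}$ is unchanged when the indices are exchanged. Hence $\bar P_2(U\cup L)\le\delta$ as well. ∎

## 5 Conclusion

The ratio bounds of Sørensen et al. (2026) follow by averaging the definition of privacy over the prior and evaluating the result on the two failure regions. Under approximate differential privacy, this gives the sharp limit $\delta$ on the failure probability, whatever the mechanism and population size. Under probabilistic differential privacy with unchanged $\varepsilon$, the factor $n-m$ cannot be removed in general.

The results concern an adversary who knows all but one participant, and we make no claim about priors that correlate several unknown records. Moreover, sharpness refers to the worst mechanism with given parameters. A particular mechanism may fail far less often, and for some Gaussian queries (5) is smaller than $\delta$. We have not determined the largest failure probability of the Gaussian mechanism at a given sensitivity and noise level.
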